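# Knapsack Cover Subject to Two Matroid Constraints: A Tight Gap for Small Cost-Independent Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Knapsack Cover problem when the chosen items must be independent in *two* matroids. For integer sizes at most $\Delta$, we show that the natural LP has integrality gap at most $\Delta$. Our main result is that no small relaxation whose constraints are independent of the costs has an asymptotically better worst-case gap. There is a constant $\kappa>0$ such that, for large $n$ and $2\le\Delta\le 2^{n^\kappa}$, some instance with two partition matroids and at most $n$ items forces a gap of $(1-n^{-\kappa})\Delta$ on every such linear or *semidefinite* relaxation of size at most $2^{n^\kappa}$. For $\Delta\le n^\kappa$, the gap survives a correct guess of up to $n^\kappa$ costliest items of the optimum.

In contrast, for one matroid with a polynomial-size linear formulation and polynomially bounded sizes, we give a cost-independent LP of quasi-polynomial size with gap at most 2.

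**Keywords and phrases** Integrality Gaps, Extended Formulations, Semidefinite Programming, Matroid Intersection, Knapsack Cover

## 1 Introduction

This paper asks how well convex relaxations can approximate the Knapsack Cover problem (KC) under matroid constraints. We have a universe $U$ of $n$ items. Item $e$ has a cost $c(e)\ge0$ and a size $s(e)\in\{0,1,\dots,\Delta\}$, and there is an integer demand $D$. We seek a cheapest set of total size at least $D$. In the KCM problem the set must also be independent in a given matroid. In the KC2M problem it must be independent in two given matroids.

For example, suppose that each contractor may be hired for at most one shift, and each shift has room for one contractor. Every pairing has an output and a price. Meeting a production target at the least price is a KC2M problem with two *partition* matroids.

Chakaravarthy, Choudhury, Natarajan and Roy [7] gave a PTAS for KCM. They guess the costliest items of an optimal solution, prune the instance, and round the natural LP. With three matroids even feasibility is NP-hard. Their principal open question is whether two matroids allow a constant factor approximation.

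The natural LP has gap $\Delta$ even without matroids: take one item of size $\Delta$ and $D=1$. For KC this can be repaired. The knapsack-cover inequalities of Carr et al. [6] reduce the gap to 2, and a gap of $2+\epsilon$ is attainable in quasi-polynomial size [2]. These relaxations are *cost-independent*: the costs appear only in the objective. Our main result says that for two matroids there is no small repair of this kind.

▶ **Theorem 1.** *There is a constant $\kappa>0$ such that the following holds for all large $n$ and all integers $2\le\Delta\le2^{n^\kappa}$. There are two partition matroids on at most $n$ items, integer sizes at most $\Delta$, and a demand, for which every cost-independent linear or semidefinite relaxation of size at most $2^{n^\kappa}$ has integrality gap at least $(1-n^{-\kappa})\Delta$. Costs in $\{0,1\}$ suffice.*

The theorem needs no complexity assumption, and the relaxation need not be efficiently constructible. For polynomial $\Delta$, it also applies after adding *all* inequalities valid for the knapsack constraint, since dynamic programming describes their integer hull in polynomial size.

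## 2 Our Contribution & Techniques

Two further results accompany Theorem 1.

- For any two matroids, the natural LP has gap at most $\Delta$ (Theorem 4). So Theorem 1 is tight, including its leading constant.
- For $\Delta\le n^\kappa$, the lower bound persists after the guessing and pruning step of [7], even if up to $n^\kappa$ items are guessed correctly (Theorem 12).

Our hard instances are matchings in a bipartite graph. Place nonnegative *potentials* of total $D-1$ on the vertices. Every feasible matching contains an edge whose size exceeds the total potential of its ends. Hence the inequality "the sum of $x_e$ over these edges is at least 1" is valid. The natural LP implies it with $1/\Delta$ in place of 1. We show that a small relaxation cannot improve appreciably on $1/\Delta$ for all potentials at once.

One would like to encode a standard hard constraint system, such as a parity system, in these inequalities. The obstacle is that the excesses of a perfect matching over the potentials have a fixed sum. The encoded system therefore has a short linear refutation, and we can only hope to make that refutation *weak*.

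We do so with counting equations which imply that a certain integer equals $1/\Delta$. Low-degree sums of squares can then certify only about $1/\Delta$ violations. To pass to arbitrary relaxations, we hide each variable among many copies, most of them blank. An induction with matrix square roots turns a small semidefinite certificate into an approximate low-degree sum of squares.

## 3 Other Results

The second matroid is essential. Suppose that the polytope of a single matroid has a linear extended formulation with $R$ inequalities. We construct a cost-independent LP for KCM of size $(R+1)(n\Delta)^{O(\log\Delta)}$ and gap at most 2 (Theorem 13). For one partition matroid and polynomial $\Delta$, this size is quasi-polynomial.

## 4 Related Work

Doron-Arad, Kulik and Shachnai [9] ruled out an FPTAS for KCM in the oracle model. Doron-Arad, Shachnai and Shmerler [10] gave an efficient PTAS for KCM, and showed that KC2M has none unless W[1] = FPT. These lower bounds concern ratios that tend to 1.

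The closest polyhedral result is that of Jia, Svensson and Yuan [15]. They show that bipartite perfect matchings with exactly $k$ red edges have no subexponential *exact linear* formulation. Their exponent is much better than ours, while our bound covers approximate and semidefinite formulations and determines the gap.

For non-bipartite matching, Rothvoß [23] proved an exponential linear lower bound. Braun and Pokutta [4] extended it to weakened odd-set inequalities, and OpenAI [22] obtained the semidefinite analogue. Those results rest on parity. Here the matching polytope itself is compact, and the difficulty comes from one knapsack inequality.

Deriving size lower bounds from degree lower bounds is the method of [8, 17, 19]. Exponential semidefinite bounds were obtained recently in [16, 22, 25]. In particular, [22] also averages over configurations that preserve the slack and then applies a functional of Grigoriev's type [14]; see [25, Remark 4.5]. We prove the form of this step that we need (Lemma 10), and claim no priority for it. Sum-of-squares lower bounds for KC itself appear in [18].

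### 4.1 Organization

Section 5 collects definitions and known facts. Section 6 analyses the natural LP. Section 7 proves Theorem 1 and its extension to pruning. Section 8 treats a single matroid, and Section 9 lists open problems.

## 5 Preliminaries

**Sets:** We write $\chi(S)$ for the characteristic vector of $S$, and $x(S)=\sum_{e\in S}x_e$. We put $(t)_j=t(t-1)\cdots(t-j+1)$. The Frobenius norm is $\|\cdot\|_F$, and PSD means real symmetric positive semidefinite.

**Matroids:** Let $P(\mathcal M)$ be the convex hull of the independent sets of $\mathcal M$. We use the following standard facts [24].

1. The polytope $P(\mathcal M_1)\cap P(\mathcal M_2)$ is integral.
2. (Weight splitting.) The maximum-weight common bases of $\mathcal M_1,\mathcal M_2$ are exactly the common bases of two matroids $\mathcal N_1,\mathcal N_2$, where every base of $\mathcal N_i$ is a base of $\mathcal M_i$.
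3. Let $B$ be a base and $|B'|=|B|$. Join $a\in B\setminus B'$ to $b\in B'\setminus B$ when $B-a+b$ is a base. If $B'$ is a base, this graph has a perfect matching. If it has a unique perfect matching, $B'$ is a base.

**Relaxations:** Fix the matroids, sizes and demand. A (cost-independent) *relaxation of size $R$* is a set $Q\subseteq\mathbb R^U$ with two properties. It contains $\chi(S)$ for every feasible $S$. It is a projection of a set defined by linear equations and one linear matrix inequality of order $R$. An LP with $R$ inequalities is the diagonal case. The *gap* of $Q$ is the least $\alpha$ such that $\mathrm{OPT}(c)\le\alpha\inf_{x\in Q}c\cdot x$ for all $c\ge0$.

A *PSD factorization* of order $R$ writes the entries of a matrix as $\mathrm{tr}(A_iB_j)$, with $A_i,B_j$ PSD of order $R$.

▶ **Fact 2** ([13] and [5], respectively). *(i) Let $Q$ have size $R$. The matrix of slacks of finitely many points of $Q$ in finitely many inequalities valid for $Q$ has a PSD factorization of order $R+1$. (ii) If a matrix with entries in $[0,\mu]$ has a PSD factorization of order $R$, it has one whose factors have operator norm at most $\sqrt{R\mu}$, and hence Frobenius norm at most $R\sqrt\mu$.*

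**Knapsack Functionals:** For real $t$, Grigoriev's linear functional $K_{M,t}$ on functions of $y\in\{0,1\}^M$ sends $\prod_{i\in S}y_i$ to $(t)_{|S|}/(M)_{|S|}$. For $t\in\{0,\dots,M\}$ it is the average over the points with $t$ ones. A direct calculation on monomials gives

$$K_{M,t}\Big[\Big(\sum_i y_i-t\Big)p\Big]=0\qquad\text{whenever }\deg p<M.\tag{1}$$

▶ **Fact 3** (Blekherman; proved in [20]). *If $\deg p\le r\le M/2$, then, as a polynomial in $t$, $K_{M,t}[p^2]$ is a sum of terms $(t)_j(M-t)_j\,g(t)^2$ with $0\le j\le r$ and $\deg g\le r-j$.*

In particular, $K_{M,t}[p^2]\ge0$ for $r\le t\le M-r$, as shown in [14].

We also use Gottlieb's theorem [12]: for $k\le h\le M-k$, the multilinear monomials of degree exactly $k$ are linearly independent on the points of $\{0,1\}^M$ with $h$ ones.

**Orthogonal Decomposition:** A function on a finite product probability space is uniquely a sum $f=\sum_I f_I$, where $f_I$ depends only on the coordinates in $I$ and has mean zero in each of them. The terms are orthogonal, and $\|f_I\|_\infty\le2^{|I|}\|f\|_\infty$.

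## 6 KC2M with the Natural LP

Let $P=P(\mathcal M_1)\cap P(\mathcal M_2)$. The natural LP is

$$\min\ c\cdot x\qquad\text{s.t.}\qquad s\cdot x\ge D,\quad x\in P.$$

▶ **Theorem 4.** *For any two matroids, integer sizes at most $\Delta$ and an integer demand, the natural LP has gap at most $\Delta$.*

**Proof.** We need a form of the "gasoline" patching argument of Berger et al. [3], and include its proof.

▶ **Claim 5.** For every $x\in P$ there is a common independent set $S$ with $c(S)\le c\cdot x$ and $s(S)>s\cdot x-\Delta$.

**Proof.** Put $C=c\cdot x$, and replace $x$ by a maximizer of $s\cdot x$ over $P$ subject to $c\cdot x\le C$. By duality, there is $\lambda\ge0$ such that $x$ maximizes $w=s-\lambda c$ over $P$, with value $W$, and $s\cdot x=W+\lambda C$. So $x$ is an average of $w$-optimal sets, and one of them, $B$, has $c(B)\le C$. If $\lambda=0$ or $c(B)=C$, take $S=B$. Otherwise $c\cdot x=C$, and another $w$-optimal set $B'$ has $c(B')>C$.

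Add $n$ free items of zero cost and size, and truncate both matroids to rank $n$. We may now assume that $B,B'$ are common bases of the matroids $\mathcal N_1,\mathcal N_2$ given by weight splitting. Choose such a pair with $c(B)\le C<c(B')$ and $|B\triangle B'|$ minimum.

For $a\in B\setminus B'$ and $b\in B'\setminus B$, draw the arc $a\to b$ if $B-a+b$ is a base of $\mathcal N_1$, and $b\to a$ if it is a base of $\mathcal N_2$. Each class of arcs contains a perfect matching, so there is a directed cycle. A shortest cycle has no chords, so exchanging along it gives a common base. By minimality, this base is $B'$.

Write the cycle as $a_1,b_1,\dots,a_k,b_k$, and let $X_j=B-\{a_1,\dots,a_j\}+\{b_1,\dots,b_j\}$. The numbers $w(b_i)-w(a_i)$ sum to zero, so we can choose the starting point so that $w(X_j)\ge W$ for all $j$.

Take the least $j$ with $c(X_j)>C$, and put $S=X_j-b_j$. By unique matchings, $S+b_j$ is a base of $\mathcal N_1$ and $S+a_1$ is a base of $\mathcal N_2$. Finally, $c(S)\le c(X_{j-1})\le C$ and
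$$s(S)\ge w(X_j)+\lambda c(X_j)-\Delta>W+\lambda C-\Delta.$$
Discarding the added items finishes the proof. ◀

Let $x$ solve the LP. Write $x=(1-p)x^0+px^1$, where $x^0$ is an average of common independent sets of size at most $D-1$, and $x^1$ is an average of feasible sets. If $p\ge1/\Delta$, one of these feasible sets costs at most $\Delta\,c\cdot x$.

Otherwise $x'=(1-\Delta p)x^0+\Delta p\,x^1=\Delta x-(\Delta-1)x^0$ lies in $P$. It has $c\cdot x'\le\Delta\,c\cdot x$ and $s\cdot x'\ge D+\Delta-1$. Claim 5 gives a set of cost at most $\Delta\,c\cdot x$ whose size exceeds $D-1$. This set is feasible. ◀

## 7 KC2M with Arbitrary Relaxations

### 7.1 A Hard Network

A *network* is a bipartite graph whose vertices and edges we call *nodes* and *wires*. Each wire has an integer size in $[0,\Delta]$. Each node $v$ has a finite set $\Sigma_v$ of *states*, and a state *pays* an amount in $[0,\Delta]$ on each wire at $v$. We require two things:

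- All states of a node pay the same multiset of amounts, called its *purse*.
- The total of all purses is one less than the total size of the wires.

An *assignment* $w$ chooses a state for every node. A wire is *short* if its two payments sum to less than its size. Let $\mathrm{sh}(w)$ be the number of short wires, so that $\mathrm{sh}(w)\ge1$. A function of $w$ has *degree* at most $k$ if it is a sum of functions that each depend on at most $k$ nodes.

▶ **Lemma 6.** *For integers $d\ge2$ and $2\le\Delta\le2^d$, there is a network with $d^{O(1)}$ nodes, wires and states, and a linear functional $\tilde{\mathbb E}$ on functions of degree at most $4d$, such that*
$$\tilde{\mathbb E}[1]=1,\qquad\tilde{\mathbb E}[f^2]\ge0\ \text{ if }\deg f\le2d,\qquad\tilde{\mathbb E}[\mathrm{sh}]\le\Big(1+\frac1{2d}\Big)\frac1\Delta.$$

**Proof.** Put $r=6d$, $m=64r^8$, $T=\lfloor\log_2\Delta\rfloor$ and $\Delta_j=\lfloor\Delta/2^{T-j}\rfloor$. Then $\Delta_0=1$, $\Delta_T=\Delta$, and $\Delta_j=2\Delta_{j-1}+\beta_j$ with $\beta_j\in\{0,1\}$.

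*The equations.* Take disjoint sets $Y_0,\dots,Y_T$ of $2m$ Boolean variables each, and split $Y_0$ into halves $Y^+$ and $Y^-$. Let $\eta_j=y(Y_j)-m$, and consider
$$2\eta_{j-1}+\beta_j\eta_0-\eta_j=0\quad(1\le j\le T),\qquad\eta_T-1=0.\tag{2}$$
Give equation $j\le T$ the weight $\omega_j=2^{T-j}$, and the last equation the weight $\omega_{T+1}=1$. The weighted sum of the left-hand sides is $\Delta\eta_0-1$.

Each left-hand side is the number of true literals in a list $C_j$, minus an integer $h_j$. For $j\le T$, the list consists of two copies of $Y_{j-1}$, $\beta_j$ copies of $Y_0$, and the negations of $Y_j$; here $h_j=(3+\beta_j)m$. The last list is $Y_T$, with $h_{T+1}=m+1$.

*The network.* One side has a node for each variable, and $h_j$ *holes* for each list $C_j$. The other side has a *pigeon* of weight $\omega_j$ for each entry of $C_j$, and one *terminal* that always pays 0.

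Every pigeon of $C_j$ is joined to every hole of $C_j$ by a wire of size $\omega_j$. It also has one wire to its variable. A pigeon either is *off* and pays $\omega_j$ towards its variable, or is *on* and pays $\omega_j$ towards one hole that it picks. It pays 0 elsewhere. A hole picks one pigeon, pays 0 towards it, and pays $\omega_j$ towards all the others.

For a variable, let $0=o_0<o_1<\dots<o_k$ be the partial sums of the weights of its positive occurrences. The wire to the $i$-th of these has size $o_i$. On it the variable pays $o_i$ when true and $o_{i-1}$ when false. On one last wire it pays 0 when true and $o_k$ when false. In both states its purse is $\{o_0,\dots,o_k\}$. The last wire is as follows.

- For a variable in $Y_j$ with $j\ge1$, we have $o_k=\omega_j$. The wire goes to its negated occurrence and has size $\omega_j$.
- For a variable in $Y_0$, we have $o_k=\Delta$. The wire goes to the terminal. It has size $\Delta$ for $Y^+$ and size 0 for $Y^-$.

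To check the second requirement, sum "size minus payments" over all wires, for any assignment. A wire from a pigeon to its variable contributes $\omega_j([\text{pigeon on}]-[\text{literal true}])$. A wire from a pigeon to a hole contributes $\omega_j([\text{hole picks pigeon}]-[\text{pigeon picks hole}])$. Together these wires give
$$\sum_j\omega_j\big(h_j-\#\text{true literals in }C_j\big)=1-\Delta\eta_0.$$
The terminal wires give $\Delta\eta_0$. The total is 1, as required.

We first build a functional on the Boolean variables alone. The difficulty is that $K_{m,1/\Delta}$ is negative on some squares. We correct this by mixing in rare large values.

▶ **Claim 7.** There is a linear functional $\Lambda$ on functions of $y$, with $\Lambda[1]=1$, such that:

(a) $\Lambda[(\eta_j-\Delta_j/\Delta)\,p]=0$ for all $j$ and $\deg p<m$;

(b) $\Lambda[p^2]\ge0$ for $\deg p\le r$;

(c) $\Lambda[y(Y^+)]\le(1+1/r)/\Delta$.

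**Proof.** Put $\gamma=1/\Delta$, $N=16r^5$ and $\theta=16r\gamma/N^2$. Let $k$ range over $0,N,4N,\dots,r^2N$, with weights $\theta_0=1-r\theta$ and $\theta_k=\theta$ for $k>0$. On $Y^+\cup Y^-$ use
$$\Lambda_0=\sum_k\theta_k\,K_{m,k+\gamma}\otimes K_{m,m-k}.$$
On $Y_j$, for $j\ge1$, use $K_{2m,\,m+\Delta_j/\Delta}$. Let $\Lambda$ be the tensor product of these functionals. Then (a) follows from (1), and (c) holds because $\sum_k\theta_kk\le\theta Nr^3=\gamma/r$.

Tensor products of PSD moment matrices are PSD. By Fact 3, it therefore suffices to prove (b) for $\Lambda_0$.

Let $p_k(y^+)$ be the average of $p(y^+,y^-)$ over the points $y^-$ with $k$ zeros. It is a polynomial of degree at most $r$ in $(y^+,k)$. We have
$$(K_{m,k+\gamma}\otimes K_{m,m-k})[p^2]=K_{m,k+\gamma}[p_k^2]+\mathbb E_{y^-}K_{m,k+\gamma}[(p-p_k)^2].$$
The last term vanishes for $k=0$, and is nonnegative otherwise by Fact 3. Substitute $y(Y^+)-\gamma$ for $k$ in $p_k$ to get a single polynomial $\hat p(y^+)$ of degree at most $r$. By (1), $K_{m,k+\gamma}[p_k^2]=K_{m,k+\gamma}[\hat p^2]$. So by Fact 3 it remains to show that
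$$\sum_k\theta_k\,(k+\gamma)_j\,(m-k-\gamma)_j\;g(k+\gamma)^2\ge0\qquad(0\le j\le r,\ \deg g\le r-j).$$

For $j\le1$, every term is nonnegative. Let $j\ge2$, and interpolate $g(\gamma)$ from the $r$ points $i^2N+\gamma$. The $i$-th Lagrange coefficient has absolute value
$$\prod_{l\ne i}\frac{l^2}{|l^2-i^2|}=\frac{2\,(r!)^2}{(r-i)!\,(r+i)!}\le2.$$
Hence $g(\gamma)^2\le4rZ$, where $Z=\sum_{k>0}g(k+\gamma)^2$. Since $|(\gamma)_j|\le\gamma(j-1)!$, the term $k=0$ is at least $-4r\gamma\,(j-1)!\,(m-\gamma)_jZ$.

For $k>0$ we have $(k+\gamma)_j\ge(N)_j\ge(j-1)!\,N^2/2$ and
$$\frac{(m-k-\gamma)_j}{(m-\gamma)_j}\ge1-\frac{rk}{m-r}\ge\frac12.$$
So these terms sum to at least $\tfrac14\theta N^2(j-1)!\,(m-\gamma)_jZ$. This suffices, as $\theta N^2/4=4r\gamma$. ◀

*The functional.* Introduce a new Boolean variable $\ell_i$ for each pigeon $i$. Let $\Omega$ be the set of pairs $(y,\ell)$ with $\ell(C_j)=h_j$ for all $j$, where $y$ is unrestricted. A point of $\Omega$ defines a random assignment. The variables take the values $y$, and the pigeons with $\ell_i=0$ are off. In each list, the other pigeons and the holes pick each other according to an independent uniform bijection. Write $\bar f(y,\ell)$ for the expectation of $f$.

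For a partial matching $\alpha$ of pigeons to holes of their lists, let $\ell_\alpha$ be the product of its pigeons' variables. Let $I_\alpha$ indicate that the bijections contain $\alpha$. On our random assignments, the indicator of given states at $k$ nodes is either zero or of the form $p(y,\ell)I_\alpha$, with $\deg p+|\alpha|\le k$. The expectation of $I_\alpha$ is a constant times $\ell_\alpha$. So if $\deg f\le k$, then $\bar f$ agrees on $\Omega$ with a polynomial of degree at most $k$.

To define $\tilde{\mathbb E}[f]$, take any polynomial of degree at most $2r$ that agrees with $\bar f$ on $\Omega$. Replace each $\ell_i$ by the literal of pigeon $i$, and apply $\Lambda$.

We check that the choice of polynomial does not matter. For $S\subseteq C_j$, on the Boolean cube,
$$(h_j-|S|)\prod_{i\in S}\ell_i=\sum_{i'\in C_j\setminus S}\ \prod_{i\in S+i'}\ell_i\;-\;(\ell(C_j)-h_j)\prod_{i\in S}\ell_i.$$
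Thus a polynomial of degree at most $2r$ can be made homogeneous of degree $2r$ in the variables of each list, by subtracting multiples of the forms $\ell(C_j)-h_j$. The multipliers have degree at most $2r(T+2)<m$. The numbers $\Delta_j/\Delta$ solve (2), so by (a) these multiples contribute zero. If the polynomial vanishes on $\Omega$, what remains is zero by Gottlieb's theorem. So $\tilde{\mathbb E}$ is well defined.

*Positivity.* Let $\deg f\le2d$. On the random assignments, $f=\sum_\alpha p_\alpha I_\alpha$ with $|\alpha|\le2d$ and $\deg p_\alpha\le2d$. For fixed $\ell$, consider the PSD matrix $(\mathbb E[I_\alpha I_{\alpha'}])$, indexed by all matchings of at most $2d$ pairs with $\ell_\alpha=1$. Let $X_\ell$ be its PSD square root.

An entry $X_\ell(\alpha,\alpha')$ has the same value for every $\ell$ for which it is defined. Indeed, any two such $\ell$ differ by a permutation of the pigeons within lists that fixes the pigeons of $\alpha$ and $\alpha'$. This permutation carries one matrix to the other, and hence one square root to the other. Call the common value $X(\alpha,\alpha')$, and set it to 0 if it is never defined. On $\Omega$,
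$$\overline{f^2}=\sum_{\alpha'}\Big(\sum_\alpha X(\alpha',\alpha)\,\ell_{\alpha'}\ell_\alpha\,p_\alpha\Big)^2.$$
The inner polynomials have degree at most $6d=r$. So (b) gives $\tilde{\mathbb E}[f^2]\ge0$.

*Short wires.* In the random assignments, a wire to a hole is never short. The wire from pigeon $i$ to its variable is short exactly when $\ell_i=1$ and the literal is false; this indicator vanishes after the substitution. A terminal wire is short exactly when its variable is in $Y^+$ and is true. Hence $\tilde{\mathbb E}[\mathrm{sh}]=\Lambda[y(Y^+)]$, and (c) completes the proof. ◀

### 7.2 From Networks to Matchings

Fix a network with nodes $1,\dots,b$, each with at most $q$ states, and an integer $H$. Suppose node $v$ has $p_v$ wires and purse $u_1,\dots,u_{p_v}$. For each state $\sigma$, fix a numbering $\iota_\sigma$ of these wires such that $\sigma$ pays $u_{\iota_\sigma(e)}$ on wire $e$.

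Replace $v$ by $p_v$ numbered *anchors* and $H$ *cells*. A cell has $p_v$ numbered *inner* vertices, and one *outer* vertex for each wire at $v$. The edges are as follows.

- In each cell, every inner vertex is joined to every outer vertex, with size $\Delta$.
- Anchor $i$ is joined to inner vertex $i$ of every cell of $v$, with size $\Delta$.
- For a wire $e=vv'$, the outer vertex $e$ of every cell of $v$ is joined to the outer vertex $e$ of every cell of $v'$, with size $s(e)$.

This graph is bipartite, so its matchings are the common independent sets of two partition matroids. Its edges are our items. The demand is
$$D=\Delta H\sum_vp_v+\sum_{\text{wires }e}s(e).$$

*Costs.* A *labelling* $a$ gives each cell of each node $v$ a label in $\Sigma_v\cup\{\bot\}$. It defines potentials on the vertices. Anchor $i$ gets $u_i$. In a cell labelled $\sigma$, inner vertex $i$ gets $\Delta-u_i$ and outer vertex $e$ gets $u_{\iota_\sigma(e)}$. In a cell labelled $\bot$, inner vertices get $\Delta$ and outer vertices get 0. An edge has cost $c_a=1$ if its size exceeds the total potential of its ends, and cost 0 otherwise.

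*Solutions.* A *plan* $z$ specifies, for each node $v$, a chosen cell $j_v$ and states $t_{v,1},\dots,t_{v,H}\in\Sigma_v$. It defines a matching $S_z$. The inner vertices of each chosen cell are matched to the anchors. The outer vertices of chosen cells are matched to each other along the wires. In every other cell $i$ of $v$, outer vertex $e$ is matched to inner vertex $\iota_{t_{v,i}}(e)$.

▶ **Lemma 8.** *Every $S_z$ is feasible, and $\mathrm{OPT}(c_a)\ge1$ for every $a$. Suppose that, for each $v$, the labelling $a$ gives cell $j_v$ the state $w_v$, and gives every other cell $i$ either $t_{v,i}$ or $\bot$. Then $c_a(S_z)=\mathrm{sh}(w)$.*

**Proof.** The size of $S_z$ is exactly $D$. Each cell of $v$ has total potential $p_v\Delta$, and the anchors carry the purses. So the potentials are nonnegative and sum to $D-1$. A matching of cost 0 therefore has size at most $D-1$.

Under the last hypothesis, each edge of $S_z$ inside a cell or at an anchor has total potential exactly $\Delta$, and costs 0. The potentials on the remaining edges are the payments of $w$. ◀

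We now randomize the labels so that the chosen cell is hard to detect. Fix a node and $0<\delta\le1/2$. Its part $(j,t)$ of the plan carries the uniform measure. Its labels carry the product measure in which a cell is $\bot$ with probability $1-\delta$, and is a uniform state otherwise. All $L^2$ norms $\|\cdot\|$ below refer to these measures and their products.

For a state $\sigma$ and a function $f$ of the node's labels, define $(\Phi_\sigma f)(j,t)$ as the expectation of $f$ under the following labelling. Cell $j$ gets $\sigma$. Every other cell $i$ independently gets $t_i$ with probability $\delta$, and $\bot$ otherwise.

▶ **Lemma 9.** $\|\Phi_\sigma f-\mathbb Ef\|\le\big(\sqrt\delta+\sqrt{q/(\delta H)}\big)\,\|f\|$.

**Proof.** For a function $g$ of one label, put $Gg(t)=(1-\delta)g(\bot)+\delta g(t)$. The operator $G$ preserves constants and means. If $g$ has mean zero, then $\|Gg\|^2=\delta^2\,\mathrm{Var}_t\,g(t)\le\delta\|g\|^2$.

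Write $f=\sum_If_I$, fix $j$, and let $G$ act on all coordinates other than $j$. Then
$$(\Phi_\sigma f)(j,\cdot)-\mathbb Ef=\sum_{I\ne\emptyset,\ j\notin I}Gf_I+\sum_{I\ni j}G\big(f_I|_{a_j=\sigma}\big).$$
Within each sum the terms are orthogonal. The first sum has squared norm at most $\delta\|f\|^2$.

Fixing $a_j=\sigma$ multiplies a squared norm by at most $q/\delta$. So the squared norm of the second sum, averaged over $j$, is at most
$$\frac q{\delta H}\sum_I|I|\,\delta^{|I|-1}\|f_I\|^2\le\frac q{\delta H}\|f\|^2.$$
The triangle inequality gives the lemma. ◀

### 7.3 From Factorizations to Sums of Squares

For an assignment $w$, let $\Phi_w$ apply $\Phi_{w_v}$ at every node $v$. Operators act on matrices entrywise. For a matrix-valued function $A$, put $\|A\|=(\mathbb E\|A\|_F^2)^{1/2}$.

▶ **Lemma 10.** *Let $0<\tau\le1/(2b)$, and suppose that $\|\Phi_\sigma f-\mathbb Ef\|\le\frac{\tau^2}{bq}\|f\|$ for all nodes, states $\sigma$ and functions $f$. Let $A(a)$ and $B(z)$ be PSD matrices of the same order. Then, for every $d$, the function*
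$$F(w)=\mathbb E_z\,\mathrm{tr}\big((\Phi_wA)(z)\,B(z)\big)$$
*is pointwise within $24(b\tau)^{d+1}\|A\|\|B\|$ of a sum of squares of functions of degree at most $d$.*

**Proof.** We use an inequality of Powers–Størmer type: for PSD matrices $X,Y$,
$$\|(X-Y)^2\|_F\le\|X^2-Y^2\|_F.\tag{3}$$
To see it, take a unit eigenvector $\xi$ of $X-Y$ with eigenvalue $\lambda$. Then $|\xi^\top(X^2-Y^2)\xi|=|\lambda|\,\xi^\top(X+Y)\xi\ge\lambda^2$. Square this and sum over an orthonormal eigenbasis.

We process the nodes in order, starting from $\Gamma_0=A$. The PSD matrix $\Gamma_v$ will depend on the plans at nodes $1,\dots,v$ and on the labels at the other nodes.

Given $\Gamma_{v-1}$, let $A_\sigma$ be the result of applying $\Phi_\sigma$ to it at node $v$. Let $A_*$ be its mean over the labels of $v$. All these matrices are PSD. Form the block row
$$W=\Big[\ A_*^{1/2}\ \Big|\ \big(\tau^{-1}(A_\sigma^{1/2}-A_*^{1/2})\big)_{\sigma\in\Sigma_v}\Big],$$
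and put $\Gamma_v=W^\top W$. Let $Z_\sigma$ be the block column with $I$ in the first position, $\tau I$ in position $\sigma$, and zero elsewhere. Then $WZ_\sigma=A_\sigma^{1/2}$, so
$$A_\sigma=Z_\sigma^\top\Gamma_vZ_\sigma.\tag{4}$$
By (3),
$$\|\Gamma_v\|_F=\|WW^\top\|_F\le\|A_*\|_F+\tau^{-2}\sum_\sigma\|A_\sigma-A_*\|_F.$$
Taking $L^2$ norms and using the hypothesis gives $\|\Gamma_v\|\le(1+1/b)\|\Gamma_{v-1}\|$. Hence $\|\Gamma_b\|\le3\|A\|$.

The matrix $\Gamma_b(z)$ consists of blocks $\Gamma_{\alpha\beta}(z)$ of the same order as $A$, indexed by pairs of partial assignments. Repeated use of (4) and linearity give
$$\Phi_wA=\sum_{\alpha,\beta\subseteq w}\tau^{|\alpha|+|\beta|}\,\Gamma_{\alpha\beta}.$$
The numbers $\mathbb E_z\,\mathrm{tr}(\Gamma_{\alpha\beta}B)$ form a PSD matrix. So they equal $\langle g_\alpha,g_\beta\rangle$ for some vectors $g_\alpha$. By Cauchy–Schwarz, each of these has length at most $M=(3\|A\|\|B\|)^{1/2}$. Thus $F(w)$ is the squared length of $\sum_{\alpha\subseteq w}\tau^{|\alpha|}g_\alpha$.

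Keep only the terms with $|\alpha|\le d$. The squared length is then a sum of squares of the required degree. The discarded vector has length at most $M\sum_{k>d}(b\tau)^k\le2M(b\tau)^{d+1}$. The full and truncated vectors both have length at most $2M$. So the error is at most $8M^2(b\tau)^{d+1}$. ◀

We can now prove the main result.

**Proof (of Theorem 1).** Let $\Delta\le2^d$, and take the network of Lemma 6. Put
$$\tau=\frac1{36b^3},\qquad\rho=\frac{\tau^2}{bq},\qquad\delta=\frac{\rho^2}4,\qquad H=\Big\lceil\frac{16q}{\rho^4}\Big\rceil,\qquad L=\frac{1+1/d}\Delta.$$
By Lemma 9, the hypothesis of Lemma 10 holds. The graph has $n_0\le d^{\,C}$ edges, for an absolute constant $C$.

▶ **Claim 11.** For large $d$, the matrix with entries $c_a(S_z)-L$ has no PSD factorization of order at most $2^{d/3}+1$.

**Proof.** The entries lie in $[0,n_0]$. Take a factorization $\mathrm{tr}(A(a)B(z))$ of order $R$. By Fact 2(ii) we may assume $\|A\|\|B\|\le R^2n_0$.

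By Lemma 8, the function $F$ of Lemma 10 equals $\mathrm{sh}-L$. So $\mathrm{sh}-L$ is a sum of squares of functions of degree at most $d$, plus a function $g$ with
$$\deg g\le2d,\qquad\|g\|_\infty\le(36b^2)^{-d}R^2n_0.$$

Decompose $g=\sum_{|I|\le2d}g_I$ under the uniform measure on assignments. Each of $\|g_I\|_\infty\pm g_I$ is the square of a function of at most $2d$ nodes. Hence $|\tilde{\mathbb E}[g_I]|\le\|g_I\|_\infty\le2^{|I|}\|g\|_\infty$. Summing over $I$,
$$|\tilde{\mathbb E}[g]|\le(3b)^{2d}\|g\|_\infty\le4^{-d}R^2n_0.$$
Lemma 6 now gives
$$-\frac1{2d\Delta}\ge\tilde{\mathbb E}[\mathrm{sh}-L]\ge-4^{-d}R^2n_0.$$
Therefore $R^2\ge2^d/(2dn_0)$, which exceeds $(2^{d/3}+1)^2$ for large $d$. ◀

Take $\kappa=1/(2C+6)$ and $d=\lceil3n^\kappa\rceil$. For large $n$ we have $n_0\le n$. Let $Q$ be a relaxation of size at most $2^{n^\kappa}\le2^{d/3}$. By Fact 2(i) and Claim 11, some labelling $a$ has $\inf_{x\in Q}c_a\cdot x<L$. Since $\mathrm{OPT}(c_a)\ge1$, the gap is at least $1/L\ge(1-n^{-\kappa})\Delta$. ◀

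### 7.4 Guessing and Pruning

The algorithm of [7] uses the costs before it solves an LP. It fixes a guessed set of costliest items and deletes the other expensive items. The next theorem lets the relaxation depend on such a guess.

▶ **Theorem 12.** *For large $n$ and integers $2\le\Delta\le n^\kappa$ and $1\le k\le n^\kappa$, there are two partition matroids on at most $n$ items, integer sizes at most $\Delta$, a demand, and a set $F$ of $k$ items with the following property. For every relaxation $Q$, of size at most $2^{n^\kappa}$, of the feasible sets containing $F$, there are costs $c$ such that:*

1. *every optimal solution contains $F$;*
2. *the items of $F$ cost 2 and all others cost 0 or 1, so that pruning deletes nothing;*
3. *$\mathrm{OPT}(c)\ge(1-n^{-\kappa})\,\Delta\,\inf_{x\in Q}c\cdot x$.*

**Proof.** Start from the graph above, with edge set $U$, and put $p=2kd\Delta$. Replace each edge $e$ by a path of $2p-1$ edges, each of size $s(e)$. Its $p$ odd edges cost $c_a(e)$ each, and its even edges cost 0. Add a set $F$ of $k$ isolated edges of size $\Delta$ and cost 2. The new demand is $D+(p-1)s(U)+k\Delta$. There are at most $5d^{\,C+3}\le n$ items.

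Call a path *full* in a matching if all its odd edges are used. Any other path contributes at most $p-1$ edges. So the full paths of a feasible matching form a feasible matching of the old graph. By Lemma 8, one of them costs $p$.

If an item of $F$ is missing, we can add it and switch this path to its even edges. The size does not fall, and the cost drops by $p-2>0$. This proves (1), and shows that $\mathrm{OPT}\ge p$.

Each $S_z$ gives a feasible matching: take $F$, the odd edges for $e\in S_z$, and the even edges for $e\notin S_z$. Its cost is $p\,c_a(S_z)+2k$. By Fact 2(i) and Claim 11, the value of $Q$ is below $pL+2k$ for some $a$. Finally, $p/(pL+2k)=\Delta/(1+2/d)\ge(1-n^{-\kappa})\Delta$. ◀

## 8 A Single Matroid

For one matroid, a single greedy solution is optimal for every threshold on the weights. This lets us split the range of sizes recursively. Alternating intersections with convex hulls is an idea taken from [11].

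▶ **Theorem 13.** *Suppose $P(\mathcal M)$ has a linear extended formulation with $R$ inequalities, and the sizes are integers at most $\Delta$, with $\Delta\ge2$. Then* KCM *has a cost-independent linear relaxation of size $(R+1)(n\Delta)^{O(\log\Delta)}$ and gap at most 2.*

**Proof.** Round $\Delta$ up to a power of two. For a dyadic interval $J\subseteq[0,\Delta]$ and a vector $y\ge0$, let $y_J(e)$ be the length of $J\cap[0,y(e)]$. Let $f_J(y)$ be the largest $y_J$-weight of an independent set. Greedy selection in decreasing order of $y$ attains all these maxima. So $f_J=f_{J'}+f_{J''}$ when $J',J''$ are the halves of $J$.

For integers $0\le t\le n\Delta$, define polytopes $P(J,t)$ as follows. If $J$ has length 1, let $P(J,t)=\{x\in P(\mathcal M):s_J\cdot x=t\}$. Here $s_J$ is a 0/1 vector, so this is a face of a matroid intersection polytope and is integral. For longer $J$, let
$$P(J,t)=\mathrm{conv}\bigcup_{t'+t''=t}\big(P(J',t')\cap P(J'',t'')\big).$$
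Our relaxation is $Q=\mathrm{conv}\bigcup_{t\ge D}P([0,\Delta],t)$. It contains all feasible sets. The convex hull of polytopes of sizes $R_i$ has size at most $\sum_i(R_i+1)$ [1], which gives the size bound.

▶ **Claim 14.** If $x\in P(J,t)$, $0\le y\le s$ and $0\le\delta\le\max\{0,\,t-f_J(y)\}$, then
$$\sum_e\min\{s_J(e)-y_J(e),\,\delta\}\;x_e\ge\delta.$$

**Proof.** Assume $\delta>0$. If $J$ has length 1, every vertex of $P(J,t)$ satisfies $(s_J-y_J)\cdot x\ge\delta$. At a 0/1 point, this remains true when the coefficients are capped at $\delta$.

For longer $J$, it suffices to treat $x\in P(J',t')\cap P(J'',t'')$. Since $f_J=f_{J'}+f_{J''}$, we can split $\delta=\delta'+\delta''$ so that the hypothesis holds on both halves. Add the two inequalities, and use $\min\{u',\delta'\}+\min\{u'',\delta''\}\le\min\{u'+u'',\delta\}$. ◀

Let $\mathrm{OPT}=2C>0$, and call an item *cheap* if it costs less than $C$. The rounding in [7] finds a feasible set whose cost is at most the value of the natural LP plus the largest item cost. So the natural LP on the cheap items is infeasible or has value above $C$.

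By duality, there is $\lambda\ge0$ with $c(I)+\lambda(D-s(I))\ge C$ for every independent set $I$ of cheap items. Taking $I=\emptyset$ shows that $\lambda>0$.

Put $y(e)=\max\{0,s(e)-c(e)/\lambda\}$ for cheap items, and $y(e)=0$ for the others. Let $\delta=C/\lambda$. Then $f_{[0,\Delta]}(y)\le D-\delta$, and $c(e)\ge\lambda\min\{s(e)-y(e),\delta\}$ for every item. Claim 14 gives $c\cdot x\ge C$ on $Q$. ◀

## 9 Discussion & Open Problems

We have determined, up to a factor $1-o(1)$, the best worst-case gap of cost-independent relaxations of size at most $2^{n^\kappa}$ for two partition matroids and $\Delta\le2^{n^\kappa}$. It is $\Delta$, and the natural LP attains it.

This is a limit on relaxations, and it does not rule out approximation algorithms for KC2M. Indeed, for polynomial $\Delta$, our hard instances can be solved exactly in randomized polynomial time by the exact matching algorithm of [21]. What it rules out is a better guarantee proved against the value of a small cost-independent relaxation, including (for $\Delta\le n^\kappa$) one used after the guessing step of Theorem 12.

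Our constant $\kappa$ is small, and we have not optimized it. For fixed $\Delta$, does a gap of $\Delta-\epsilon$ require size exponential in the number of vertices of the bipartite graph?

The proof also needs $\log\Delta$ to be at most a small power of $n$. How does the best gap behave when the sizes have polynomially many bits, with no restriction on the polynomial?
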